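# Bounded Low-Rank Quantile Models Depend on Few Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Uryasev reduce a conditional quantile model with $K$ factors to a sum of $R$ products of univariate splines, so that its parameter count is linear in $K$. We show that its statistical complexity is only logarithmic in $K$ under two conditions. The model must be bounded in the factors at each confidence level, and the law of the factors must be nondegenerate, for instance with conditional densities bounded below.

The reason is a structure theorem for real canonical polyadic decompositions. For a fixed spline space, every such model is within $\varepsilon$ in root mean square of a model that uses $\mathrm{poly}(R)\,\varepsilon^{-2}\log^2(2/\varepsilon)$ factors, whatever $K$ is. The terms may have arbitrary signs and may cancel.

Consequently, for fixed rank and spline space, minimizing the continuous ranked probability score over the bounded model is consistent in risk from $N$ observations whenever $\log K=o(N)$. No sparsity is assumed. For nonnegative terms and $L$ B-splines per factor, the minimax excess score is of order $\min\{1,\sqrt{RL\log K/N}\}$ up to a factor $\sqrt{\log(eR)}$. The matching lower bound uses uniform factors, an exponential response, $R\le L$ and large $K$. In contrast, bounded tensor trains of rank three require order $K$ observations.

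## 1 INTRODUCTION

This paper asks how many observations are needed to estimate the conditional quantile function of a response $Y$ given factors $X\in[0,1]^K$ when $K$ is large. Peng and Uryasev (2025) propose the reduced rank model

$$
G(p,x)=\sum_{r=1}^R q_r(p)\prod_{k=1}^K f_{rk}(x_k). \tag{1}
$$

Here $p$ is the confidence level, each $q_r$ is a mixture of basis quantile functions, and each $f_{rk}$ is a spline. They motivate (1) by its parameter count and leave its out-of-sample behavior open. The count suggests that the sample size $N$ must exceed $K$.

For bounded models and nondegenerate factors, both defined in Section 3, we prove the following.

- The whole conditional distribution is approximately determined by a set of factors whose size is polynomial in $R$ and independent of $K$ (Section 4).
- For fixed rank and spline space, training and population scores differ uniformly by $O(\sqrt{\log K/N})$, up to a power of $\log(N/\log K)$ (Section 5.1).
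- For nonnegative terms, the parameter count $RLK$ in the usual bound can be replaced by $RL\log(eR)\log(eKN)$ (Section 5.2). A minimax lower bound matches this up to the factor $\log(eR)$ when $R\le L$ and $K$ is large (Section 5.3).
- The structure theorem fails without boundedness, without the condition on the factors, for complex decompositions, and for tensor trains (Section 6).

A familiar special case is the linear function. If it is bounded on a cube, its coefficients are summable, so it is nearly sparse. We show that this phenomenon persists for every fixed rank, although (1) contains interactions of all orders and its terms can be arbitrarily larger than their sum.

## 2 LITERATURE REVIEW

*Regression with sums of products* is studied by Beylkin et al. (2009). Peng and Uryasev (2025) combine this canonical polyadic (CP) format with quantile regression (Koenker and Bassett, 1978). Karakasis and Sidiropoulos (2026) study penalties for its B-spline version.

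*Sample size bounds for tensor models* grow at least linearly in $K$ in the kernel setting of Suzuki et al. (2016) and in the bounded completion setting of Ghadermarzy et al. (2019). Khavari and Rabusseau (2021) show that the distribution-free pseudo-dimension is at least linear in $K$ already at rank one. Yang and Dunson (2016) allow very large $K$ by assuming that few factors matter.

*Junta theorems* approximate a function by one that depends on few variables. Dinur et al. (2007) prove such a theorem for bounded polynomials of low degree on the discrete cube. Eskenazis and Ivanisvili (2022) learn these polynomials from $O(\log K)$ observations. These are the closest results in spirit. Their bounds grow at least exponentially with the degree, and (1) can have degree $K$.

*Ideas used in the proofs* come from several sources.

- Long conjunctions are negligible under the uniform law (Verbeurgt, 1990). Our nonnegative case is a continuous version of this observation.
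- Products in $\mathbb R^R$ are spanned by short subproducts, a phenomenon studied as rank concentration by Agrawal et al. (2013).
- We use bases of maximal determinant as in Awerbuch and Kleinberg (2008), and Maurey's sampling argument (Pisier, 1981).
- A matrix with real spectrum cannot be nearly skew-symmetric (Kahan, 1973). Lemma A.2 uses a multiplicative form of this principle.
- Theorem 4.2 is a many-variable analogue of the Bernstein inequality for real exponential sums (Borwein and Erdélyi, 1996).

**Comparison.** To our knowledge, the following are new: *(i)* a junta theorem for bounded functions of low real CP rank, with size polynomial in the rank; *(ii)* risk bounds logarithmic in $K$ for these models, without sparsity, incoherence or conditioning assumptions; *(iii)* an exponential gap in the dependence on $K$ between the CP and tensor train formats.

## 3 MODEL DESCRIPTION

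This section defines the model classes and the condition on the factors.

- $N=$ sample size, $K=$ number of factors, $R=$ rank
- $\mathcal S=$ an $L$-dimensional space of real Lipschitz functions on $[0,1]$
- $\Lambda\ge1$ is a constant with $\mathrm{Lip}(f)\le\Lambda(\max f-\min f)$ for all $f\in\mathcal S$
- $w=$ a probability measure on the confidence levels $(0,1)$
- $M(p)>0$ is a fixed envelope, with $\bar M=\int M\,dw<\infty$
- $C,c=$ positive absolute constants, while $C_d,c_d$ depend only on $d$

The constant $\Lambda$ exists because $\mathcal S$ is finite dimensional. By the *spline case* we mean that $\mathcal S$ is spanned by the clamped B-splines $B_1,\dots,B_L$ of degree $d\ge1$ on $L-d$ equal intervals. Markov's polynomial inequality then allows $\Lambda=d^2L$.

### 3.1 Reduced Rank Model with an Envelope

Let $\mathcal G_R$ consist of the functions (1) with $f_{rk}\in\mathcal S$, measurable real $q_r$, and

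$$
|G(p,x)|\le M(p)\qquad\text{for all }p\in(0,1),\ x\in[0,1]^K. \tag{2}
$$

Only the sum is bounded. Let $\mathcal G_R^+$ be the subclass in which all $q_r$ and $f_{rk}$ are nonnegative. Our upper bounds hold for every subclass, in particular for the noncrossing models, which are nondecreasing in $p$.

The nonnegative decomposition of Peng and Uryasev has nonnegative terms when the basis quantile functions are nonnegative. A normal basis quantile function or an unconstrained location term produces signs, and so requires the larger class $\mathcal G_R$.

### 3.2 Condition on the Factors

We assume that for some $b\in(0,1]$ and all Borel sets $I_1,\dots,I_K\subset[0,1]$,

$$
\mathbb P(X_k\notin I_k\text{ for all }k)\le\exp\Big(-b\sum_{k=1}^K|I_k|\Big), \tag{D}
$$

where $|I_k|$ is Lebesgue measure.

### 3.3 Examples

**Example 1.** If each $X_k$ has conditional density at least $b$ given $X_1,\dots,X_{k-1}$, successive conditioning gives (D). Independent uniform factors have $b=1$.

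**Example 2.** Let $Z$ be Gaussian with standard marginals and covariance at most $\lambda$ times the identity. Then $\mathbb E\prod_k g_k(Z_k)\le\prod_k(\mathbb E g_k(Z_k)^\lambda)^{1/\lambda}$ for all $g_k\ge0$ (Chen et al., 2015). Hence the corresponding Gaussian copula satisfies (D) with $b=1/\lambda$.

**Example 3.** Suppose that $|Y|\le1$ and $X$ has full support. A true conditional quantile function of the form (1) then satisfies (2) with $M=1$. A normal model with bounded location and scale has an envelope proportional to $1+|\Phi^{-1}(p)|$.

**Example 4.** The rank two function $\lambda^{-1}\{\prod_k(1+\lambda x_k/K)-1\}$ tends to $K^{-1}\sum_kx_k$ as $\lambda\to0$. It stays bounded while both terms diverge. Thus $\mathcal G_R$ cannot be analyzed term by term.

## 4 APPROXIMATION THEOREM

This section shows that a bounded model of low rank nearly ignores most factors. For $J\subset\{1,\dots,K\}$, put

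$$
G_J(p,x)=\mathbb E[G(p,X)\mid X_k=x_k,\ k\in J].
$$

This model uses only the factors in $J$. It is noncrossing whenever $G$ is.

**Theorem 4.1.** *Assume (D). For every $G\in\mathcal G_R$ and $\varepsilon\in(0,1]$ there is a set $J$ with*

$$
|J|\le C\,R^{11}\Big(\frac{\Lambda}{b}\Big)^2\,\frac{\log^2(2R/\varepsilon)}{\varepsilon^2}
$$

*such that*

$$
\mathbb E\sup_{0<p<1}\Big(\frac{G(p,X)-G_J(p,X)}{M(p)}\Big)^2\le\varepsilon^2 .
$$

One set $J$ serves all confidence levels. The power $\varepsilon^{-2}$ cannot be improved. Indeed, take uniform factors and $F(x)=\prod_k(1-x_k/K)$. Bessel's inequality for the centered coordinates shows that every function of at most $K/2$ factors has mean square error at least $1/(96K)$.

The proof rests on the following inequality. Products, quotients and logarithms of vectors in $\mathbb R^R$ are taken coordinatewise.

**Theorem 4.2.** *Let $|\cdot|$ be any norm on $\mathbb R^R$, and let $\Gamma_1,\dots,\Gamma_K\subset(0,\infty)^R$ be nonempty and compact. Define*

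$$
\|c\|=\max_{\gamma_k\in\Gamma_k}|\gamma_1\cdots\gamma_K\,c|,\qquad \|v\|_{\rm op}=\max_{\|c\|\le1}\|vc\|.
$$

*Let $t_k$ and $\omega_k$ be the diameters of $\log\Gamma_k$ in $\|\cdot\|_\infty$ and $\|\cdot\|_{\rm op}$, respectively. Then*

$$
\sum_{k=1}^K\min\{1,\omega_k\}\le C R^{5/2}\Big(R\log(2R)+\sum_{k=1}^Kt_k\Big).
$$

In the application, $\Gamma_k$ is the range of $(f_{1k},\dots,f_{Rk})$. The number $t_k$ measures the effect of factor $k$ on the individual terms. The number $\omega_k$ controls its effect on every bounded combination of the terms, however much they cancel. So cancellation increases the total effect by an amount that does not depend on $K$.

Theorem 4.2 handles terms with a moderate total $\sum_k t_k$. A term with a large total is typically tiny relative to its own maximum, but deleting it can destroy a cancellation. We remove such terms by projection instead. Appendices A and B contain the proofs.

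## 5 PARAMETER ESTIMATION WITH MANY FACTORS

This section gives risk bounds for independent copies $(X^{(i)},Y^{(i)})$, $i\le N$, of $(X,Y)$. With the pinball loss $\rho_p(z)=z(p-\mathbf 1\{z<0\})$, define

$$
\mathcal E(G)=\mathbb E\int\big[\rho_p(Y-G(p,X))-\rho_p(Y)\big]\,w(dp),
$$

and let $\mathcal E_N(G)$ be its sample version. Subtracting $\rho_p(Y)$ does not change minimizers, and it removes the need for moments of $Y$.

For Lebesgue $w$ and integrable $Y$, $2\mathcal E(G)$ is the expected continuous ranked probability score (CRPS) up to an additive constant. A finitely supported $w$ gives the discrete objective of Peng and Uryasev.

For any class $\mathcal G$ and any estimator $\widehat G\in\mathcal G$,

$$
\mathcal E(\widehat G)-\inf_{\mathcal G}\mathcal E\le\Big(\mathcal E_N(\widehat G)-\inf_{\mathcal G}\mathcal E_N\Big)+2\sup_{\mathcal G}|\mathcal E_N-\mathcal E|. \tag{3}
$$

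We bound the last term. The model need not be correctly specified.

### 5.1 Terms of Arbitrary Sign

**Theorem 5.1.** *Assume (D), and let $\nu=N/\log(eK)\ge3$. Then*

$$
\mathbb E\sup_{G\in\mathcal G_R}|\mathcal E_N(G)-\mathcal E(G)|\le C\bar M\,\frac{R^{13/2}\Lambda\sqrt L}{b}\;\frac{\log^{5/2}\nu}{\sqrt\nu}.
$$

The bound depends on $N$ and $K$ only through $N/\log(eK)$. It does not depend on the number of basis quantile functions or confidence levels. Appendix C contains the proof.

### 5.2 Nonnegative Terms

**Theorem 5.2.** *Assume (D) and the spline case. Then*

$$
\mathbb E\sup_{G\in\mathcal G_R^+}|\mathcal E_N(G)-\mathcal E(G)|\le C_d\bar M\sqrt{\frac{RL\log(eR)\log(eKN)}{bN}}.
$$

Appendix D contains the proof. To enforce the envelope in the alternating algorithm of Peng and Uryasev, one can restrict the B-spline coefficients to $[0,1]$ and require $q_r\ge0$ and $\sum_rq_r\le M$ at the levels used. Every step remains a linear program, and Theorem 5.2 covers all iterates from all initializations.

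### 5.3 Minimax Lower Bound

**Theorem 5.3.** *Consider the spline case with uniform $X$, Lebesgue $w$ and $M(p)=-\log(1-p)$. Suppose that $R\le L$ and $K\ge1000(N+RL)^2$. For every noncrossing estimator $\widehat G$, of any form, there is a law of $(X,Y)$ whose conditional quantile function $G$ lies in $\mathcal G_R^+$ and satisfies*

$$
\mathbb E\,\mathcal E(\widehat G)-\mathcal E(G)\ge c_d\min\Big\{1,\sqrt{\frac{RL\log K}{N}}\Big\}.
$$

Appendix E contains the proof. In this setting, (3) and Theorem 5.2 show that CRPS minimization over the noncrossing part of $\mathcal G_R^+$ is minimax up to a factor $C_d\sqrt{\log(eR)}$.

Now keep this design, weight and envelope, fix any $R$ and the spline space, and let $N\to\infty$. Theorem 5.1 and the rank one case of Theorem 5.3 show that the minimax excess risk over the noncrossing part of $\mathcal G_R$ tends to zero if and only if $\log K=o(N)$.

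## 6 LIMITS OF THE DIMENSIONALITY REDUCTION

This section shows that the assumptions cannot be dropped. Write $z_k=2x_k-1$, and let $\theta\in\{\pm K^{-1/2}\}^K$. All univariate functions below are affine.

**Example 5 (complex decompositions and tensor trains).** Let $X$ be uniform and put

$$
F_\theta(x)=\kappa\,\mathrm{Im}\prod_k(1+\mathrm i\theta_kz_k),\qquad\kappa=(1+1/K)^{-K/2}\ge e^{-1/2}.
$$

Then $|F_\theta|\le1$, and both its complex CP rank and its real tensor train rank are at most two. Its coefficient on the orthonormal function $\sqrt3z_k$ is $\kappa\theta_k/\sqrt3$. By Bessel's inequality, its squared distance from every function of at most $K/2$ factors is at least $1/(6e)$.

The sample size is also linear in $K$. Let $Y=\frac14(3+F_\theta(X))Z$, with $Z$ standard exponential and independent of $X$. This model has tensor train rank at most three and the envelope of Theorem 5.3. There are at least $e^{K/8}$ sign vectors that differ pairwise in at least $K/4$ places. By Bessel's inequality and (9) in Appendix E, the resulting laws are separated by a constant in CRPS divergence. Their pairwise Kullback–Leibler divergences are at most $1$ per observation. Fano's inequality therefore gives a constant excess risk unless $N\ge cK$.

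**Example 6 (no envelope).** For uniform $X$, the nonnegative rank one function $\prod_k(1+\theta_kz_k)$ has second moment at most $e^{1/3}$. Its squared distance from every function of at most $K/2$ factors is at least $1/6$. So a variance bound cannot replace (2).

**Example 7 (degenerate factors).** Let $X$ be uniform on the $K$ coordinate vectors. The bounded rank one functions $\prod_{k\in S}(1-x_k)$ realize every pattern of zeros and ones on these points. So the condition (D) cannot be omitted.

## 7 CONCLUSION

For nondegenerate factors, a bounded quantile model of low real CP rank is approximately sparse, and a sample logarithmic in the number of factors suffices to estimate it. The same theorem limits what the model can express: at fixed rank it cannot represent the dense signal of Example 5.

The powers of $R$ in Theorems 4.1 and 5.1 are large, and we do not claim that they are optimal. The results concern approximation and estimation. They do not show that the alternating algorithm finds a global minimizer.

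## References

Agrawal, M., Saha, C., and Saxena, N. (2013). Quasi-polynomial hitting-set for set-depth-Δ formulas. *STOC*.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74.

Beylkin, G., Garcke, J., and Mohlenkamp, M. (2009). Multivariate regression and machine learning with sums of separable functions. *SIAM J. Sci. Comput.* 31.

Borwein, P. and Erdélyi, T. (1996). A sharp Bernstein-type inequality for exponential sums. *J. Reine Angew. Math.* 476.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.

Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280.

Dinur, I., Friedgut, E., Kindler, G., and O'Donnell, R. (2007). On the Fourier tails of bounded functions over the discrete cube. *Israel J. Math.* 160.

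Eskenazis, A. and Ivanisvili, P. (2022). Learning low-degree functions from a logarithmic number of random queries. *STOC*. arXiv:2109.10162.

Ghadermarzy, N., Plan, Y., and Yılmaz, Ö. (2019). Near-optimal sample complexity for convex tensor completion. *Inf. Inference* 8. arXiv:1711.04965.

Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.

Kahan, W. (1973). Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$. *Proc. Amer. Math. Soc.* 39.

Karakasis, P. and Sidiropoulos, N. (2026). Penalizing localized Dirichlet energies in low rank tensor products. arXiv:2601.14173.

Khavari, B. and Rabusseau, G. (2021). Lower and upper bounds on the VC-dimension of tensor network models. arXiv:2106.11827.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* 46.

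Peng, C. and Uryasev, S. (2025). Nonparametric distributional regression via quantile regression. *AISTATS*. arXiv:2301.13843.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Suzuki, T., Kanagawa, H., Kobayashi, H., Shimizu, N., and Tagami, Y. (2016). Minimax optimal alternating minimization for kernel nonparametric tensor learning. *NIPS*.

Verbeurgt, K. (1990). Learning DNF under the uniform distribution in quasi-polynomial time. *COLT*.

Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

Yang, Y. and Dunson, D. (2016). Bayesian conditional tensor factorizations for high-dimensional classification. *J. Amer. Statist. Assoc.* 111.

# Supplementary Materials

## A Proof of Theorem 4.2

We use two classical facts about an $R$-dimensional normed space.

- *John's theorem.* The centered ellipsoid $\mathcal O$ of maximal volume in the unit ball $\mathcal B$ satisfies $\mathcal B\subset\sqrt R\,\mathcal O$.
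- *Auerbach's lemma.* There are functionals $\ell_1,\dots,\ell_R$ of norm one with $\|v\|\le\sum_i|\ell_i(v)|$ for all $v$.

Put $T=\sum_kt_k$. Divide each $\Gamma_k$ by one of its elements, and absorb these elements into $|\cdot|$. This changes none of $\|\cdot\|$, $t_k$ and $\omega_k$. We may therefore assume that $\mathbf 1\in\Gamma_k$, so that $\|\log\gamma\|_\infty\le t_k$ on $\Gamma_k$.

For a set $S$ of indices, let

$$
\|c\|_S=\max_{\gamma_k\in\Gamma_k}\Big|c\prod_{k\in S}\gamma_k\Big| .
$$

For $k\notin S$ we have $\|c\|_{S\cup\{k\}}=\max_{\gamma\in\Gamma_k}\|\gamma c\|_S$. Since multiplications commute, the operator norm of $c\mapsto vc$ with respect to $\|\cdot\|_S$ can only decrease when $S$ grows.

**Lemma A.1.** *There is a set $S_0$ with $|S_0|\le R^2$ such that $\|c\|\le(3RK)^Re^T\|c\|_{S_0}$ for all $c$.*

*Proof.* Fix $\gamma_k\in\Gamma_k$. For any scalars $a_k$, telescoping gives

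$$
\prod_{k\ge j}\gamma_k=\Big(\prod_{k\ge j}a_k\Big)\mathbf 1+\sum_{l\ge j}\Big(\prod_{j\le k<l}a_k\Big)(\gamma_l-a_l\mathbf 1)\prod_{k>l}\gamma_k .
$$

Apply this to $\gamma_1\cdots\gamma_K$ with $a_k=\gamma_k(1)$, the first coordinate of $\gamma_k$. Apply it to each trailing product with $a_k=\gamma_k(2)$, and continue. After $R$ rounds, every unfinished term contains

$$
\prod_{i=1}^R\big(\gamma_{l_i}-\gamma_{l_i}(i)\mathbf 1\big).
$$

This vector is zero, because its $i$th factor vanishes in coordinate $i$.

Expand the finished terms. This writes $\gamma_1\cdots\gamma_K$ as a linear combination of at most $\sum_{m<R}\binom Km2^m\le(3K)^R$ subproducts $\prod_{k\in U}\gamma_k$ with $|U|\le R-1$. Up to sign, each coefficient is a product of coordinates of distinct $\gamma_k$, so its modulus is at most $e^T$.

Next choose disjoint index sets $J_1,\dots,J_{R-1}$, called layers. At step $l$, consider the union of the $\Gamma_k$ whose indices are still unused. Select from this union a basis of its span with maximal absolute determinant. Let $J_l$ consist of at most $R$ unused indices whose sets contain this basis. By Cramer's rule, every vector in the union is a combination of the basis with coefficients in $[-1,1]$. Put $S_0=\bigcup_lJ_l$. If the indices run out during this construction, the lemma is trivial.

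Consider a subproduct over $U$. Since $|U|\le R-1$, at least $|U\setminus S_0|$ layers are disjoint from $U$. Expand each $\gamma_k$ with $k\in U\setminus S_0$ in the basis of a different such layer. We obtain at most $R^R$ products, with coefficients in $[-1,1]$. Each uses at most one element of each $\Gamma_j$, $j\in S_0$. Since $\mathbf 1\in\Gamma_j$, each such product $g$ satisfies $|gc|\le\|c\|_{S_0}$. The triangle inequality finishes the proof. ∎

**Lemma A.2.** *Equip $\mathbb R^R$ with any inner product. Let $g\in(0,\infty)^R$, and let $e^{u_1},\dots,e^{u_R}$ be the singular values of $c\mapsto gc$. If*

$$
\eta:=\sum_i\log\cosh(u_i/2)\le1/100,
$$

*then multiplication by $\log g$ has operator norm less than $1$.*

*Proof.* The eigenvalues $g(r)$ are real and positive, and their product is the determinant. Hence

$$
\sum_rg(r)\ge R+\sum_r\log g(r)=R+\sum_iu_i .
$$

For the Hilbert–Schmidt norm this gives

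$$
\|g-\mathbf 1\|_{\rm HS}^2=\sum_ie^{2u_i}-2\sum_rg(r)+R\le\sum_i(e^{2u_i}-1-2u_i).
$$

The hypothesis forces $|u_i|\le0.3$. On this range, $\log\cosh(u/2)\ge u^2/9$ and $e^{2u}-1-2u\le2.5u^2$. Thus $\|g-\mathbf 1\|_{\rm HS}^2\le22.5\,\eta<1/4$. The power series of the logarithm bounds the norm of $\log g$ by $\log2$. ∎

This is the step that fails for complex terms, which can act as rotations.

**Lemma A.3.** *The number of indices with $\omega_k\ge\sqrt R$ is at most $R^2+100R^2\log(3RK)+200RT$.*

*Proof.* Starting from $S_0$, add the remaining indices one at a time, so that $S_j=S_{j-1}\cup\{k_j\}$. Let $\mathcal B_j$ be the unit ball of $\|\cdot\|_{S_j}$, and let $\mathcal O_j$ be its John ellipsoid.

Choose $\gamma,\gamma'\in\Gamma_{k_j}$ such that $g=\gamma/\gamma'$ has $\|\log g\|_{\rm op}=\omega_{k_j}$. Use the inner product whose unit ball is $\mathcal O_j$, and let $u_i$ and $\eta_j$ be as in Lemma A.2. By polar decomposition, $g\mathcal O_j=P\mathcal O_j$ for a positive self-adjoint $P$ with eigenvalues $e^{u_i}$.

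Both $\gamma\mathcal O_j$ and $\gamma'\mathcal O_j$ lie in $\mathcal B_{j-1}$. By convexity, so does the ellipsoid $\gamma'\,\frac{I+P}2\,\mathcal O_j$. Since $(1+e^u)/2=e^{u/2}\cosh(u/2)$, we get

$$
\log\frac{\mathrm{vol}\,\mathcal O_{j-1}}{\mathrm{vol}\,\mathcal O_j}\ge\eta_j+\frac12\sum_r\log\big(\gamma(r)\gamma'(r)\big)\ge\eta_j-Rt_{k_j}.
$$

By Lemma A.1, the last unit ball contains $(3RK)^{-R}e^{-T}\mathcal O_0$. Summing over $j$ therefore yields

$$
\sum_j\eta_j\le R^2\log(3RK)+2RT .
$$

Suppose that $\eta_j\le1/100$. By Lemma A.2 and John's theorem, $\log g$ has operator norm less than $\sqrt R$ with respect to $\|\cdot\|_{S_j}$. The same then holds with respect to $\|\cdot\|$, so $\omega_{k_j}<\sqrt R$. Counting the other indices, including those in $S_0$, proves the lemma. ∎

*Proof of Theorem 4.2.* Put $\Omega=\sum_k\min\{1,\omega_k\}$ and $n=\lfloor\Omega/(2R^{3/2})\rfloor$. We may assume that $n\ge1$. A greedy partition splits the indices into $n$ groups $U$, each with $\sum_{k\in U}\omega_k\ge R^{3/2}$.

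For each $k$ choose $v_k=\log(\gamma_k/\gamma_k')$ with $\|v_k\|_{\rm op}=\omega_k$. Apply Auerbach's lemma to $(\mathbb R^R,\|\cdot\|_{\rm op})$. For each group there is an $i$ with $\sum_{k\in U}|\ell_i(v_k)|\ge\sqrt R$. After exchanging $\gamma_k$ and $\gamma_k'$ where necessary,

$$
\Big\|\sum_{k\in U}v_k\Big\|_{\rm op}\ge\sqrt R .
$$

Replace each group by the single set of products $\prod_{k\in U}\Gamma_k$. The norm $\|\cdot\|$ is unchanged and $T$ does not increase. All $n$ new sets have $\omega\ge\sqrt R$, so Lemma A.3 gives

$$
n\le R^2+100R^2\log(3Rn)+200RT .
$$

Finally, $100R^2\log(3Rn)\le100R^2\log(600R^3)+n/2$. Thus $n\le CR(R\log(2R)+T)$, and the theorem follows from $\Omega\le2R^{3/2}(n+1)$. ∎

## B Proof of Theorem 4.1

We prove a statement for arbitrary measures, because Appendix C applies it to the empirical measure.

Divide $[0,1]$ into $H=\lceil4\Lambda\rceil$ closed cells of equal length. For a probability measure $\mu$ on $[0,1]^K$ and an integer $a\ge1$, define

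$$
\pi_\mu(a)=\max\ \mu\{x:x_k\notin I_k\text{ for all }k\in U\}.
$$

The maximum runs over sets $U$ of $a$ factors and over cells $I_k$. It is zero if $a>K$. Under (D), the law of $X$ has $\pi(a)\le e^{-ba/H}$.

A *chain of length $m$* is a function with values in row vectors, of the form

$$
\Psi(x)=\mathbf 1^\top A_mD_m(x)A_{m-1}\cdots A_1D_1(x)A_0,\qquad D_i(x)=\mathrm{diag}\big(g_{i1}(x_{k_i}),\dots,g_{iR}(x_{k_i})\big)^{n_i}.
$$

Here the $A_i$ are constant $R\times R$ matrices, $g_{ir}\in\mathcal S$, the factors $k_i$ are distinct, and $n_i\in\{1,\dots,K\}$. Write $\mathrm{clip}$ for projection onto $[-1,1]$.

**Proposition B.1.** *Let $P_r=\prod_kf_{rk}$, $r\le R$, be linearly independent, with $f_{rk}\in\mathcal S$. Put $F_c=\sum_rc_rP_r$ and $\mathcal U=\{c:\sup|F_c|\le1\}$. For every $\mu$, $a$ and $\varepsilon\in(0,1]$, there is a chain $\Psi$ of length at most $CR^{11}(a+\log 2R)^2\varepsilon^{-2}$ such that*

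$$
\int\sup_{c\in\mathcal U}\big|F_c(x)-\mathrm{clip}(\Psi(x)c)\big|^2\,\mu(dx)\le\varepsilon^2+8R^2\big(\pi_\mu(a)+e^{-a}\big).
$$

*Proof.* Rescalings and permutations of the terms can be absorbed into $A_0$. We may thus assume that $\max f_{rk}=\max|f_{rk}|=1$. Put $\sigma_{rk}=1-\min|f_{rk}|$. Write $f_k=(f_{rk})_{r\le R}$ and $f_W(x)=\prod_{k\in W}f_k(x_k)$.

By linear independence, $\mathcal U$ is compact. Choose $\kappa>0$ with $\kappa\|c\|_\infty\le1$ on $\mathcal U$, and define the norms

$$
\|c\|_W=\max\Big\{\sup_x|\mathbf 1^\top(f_W(x)c)|,\ \kappa\|c\|_\infty\Big\}.
$$

For disjoint $V$ and $W$, the normalization gives

$$
\|c\|_{V\cup W}=\sup_x\|f_V(x)c\|_W. \tag{4}
$$

**Step 1: blocks.** Scan the factors in order and form consecutive blocks $V_1,V_2,\dots$. Close $V_j$ as soon as $\sum_{k\in V_j}\sigma_{rk}\ge8a$ for some $r\ge j$, and relabel that term as term $j$. Stop after $R$ closed blocks. If the factors run out earlier, finish with one open block, which may be empty.

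There are $n\le R$ blocks, and

$$
\sum_{k\in V_j}\sigma_{rk}\le9a\qquad\text{for all }r\ge j. \tag{5}
$$

Let $W_j$ be the set of factors outside $V_1\cup\dots\cup V_{j-1}$, and let $Z_j=\{c:c_1=\dots=c_{j-1}=0\}$. Put $\tau_j(x)=\prod_{k\in V_j}f_{jk}(x_k)$ for a closed block, and $\tau_j=0$ for an open one. We claim that

$$
\int\tau_j^2\,d\mu\le\pi_\mu(a)+e^{-a}. \tag{6}
$$

Consider a closed block. The oscillation of $f_{jk}$ is $\sigma_{jk}$ if $\sigma_{jk}<1$, and at most $2$ otherwise. So $\mathrm{Lip}(f_{jk})\le2\Lambda\sigma_{jk}$. On a cell $I_k$ containing a minimizer of $|f_{jk}|$, we therefore have $|f_{jk}|\le1-\sigma_{jk}/2$.

Let a random set $U$ contain each $k\in V_j$ independently with probability $\sigma_{jk}/2$. Then

$$
\tau_j(x)^2\le\prod_{k\in V_j}\Big(1-\frac{\sigma_{jk}}2\mathbf 1\{x_k\in I_k\}\Big)=\mathbb P_U(x_k\notin I_k\text{ for all }k\in U).
$$

Also $\mathbb P(|U|<a)\le e^a\,\mathbb Ee^{-|U|}\le e^{a-4a(1-1/e)}\le e^{-a}$. Integrating over $x$ proves (6).

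**Step 2: removing a term.** For a closed block, let $h\in Z_j$ minimize $\|h\|_{W_{j+1}}$ subject to $h_j=1$. Define $\Pi_jc=c-c_jh$, which maps $Z_j$ into $Z_{j+1}$.

Choose $x^*$ with $\tau_j(x^*)=1$. For $c\in Z_j$, the vector $f_{V_j}(x^*)c$ lies in $Z_j$ and has $j$th coordinate $c_j$. Minimality of $h$ and (4) give $|c_j|\,\|h\|_{W_{j+1}}\le\|c\|_{W_j}$. Hence

$$
\|(I-\Pi_j)(f_{V_j}(x)c)\|_{W_{j+1}}\le|\tau_j(x)|\,\|c\|_{W_j},\qquad c\in Z_j. \tag{7}
$$

For an open block take $\Pi_j=I$. Then (7) holds trivially.

**Step 3: sampling the factors.** In block $j$ we work with the coordinates $r\ge j$, and with the operator norm on $(Z_j,\|\cdot\|_{W_j})$. Let $V_j'$ consist of the $k\in V_j$ for which $\sigma_{rk}\le1/2$ for all $r\ge j$. By (5), $|V_j\setminus V_j'|\le18Ra$.

For $k\in V_j'$, the range $\Gamma_k$ of $(f_{rk})_{r\ge j}$ lies in $[1/2,1]^{R-j+1}$, and $t_k\le2\max_{r\ge j}\sigma_{rk}$. Thus $\sum_{k\in V'_j} t_k\le18Ra$. Apply Theorem 4.2 with base norm $\|\cdot\|_{W_j\setminus V_j'}$. By (4), the resulting norm is $\|\cdot\|_{W_j}$. With $\Omega=CR^{7/2}(a+\log2R)\ge1$ we obtain

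$$
\sum_{k\in V_j'}\min\{1,\omega_k\}\le\Omega,\qquad|V_j\setminus V_j'|\le\Omega .
$$

Set $\vartheta=\varepsilon^2/(24R^3\Omega)$. For $k\in V_j'$, let $n_k=\min\{K,\lceil\vartheta/\omega_k\rceil\}$, with $n_k=K$ if $\omega_k=0$. Then

$$
\frac1{n_k}\le\frac1K+\frac{\min\{1,\omega_k\}}{\vartheta},\qquad(n_k-1)\omega_k^2\le\vartheta\min\{1,\omega_k\}.
$$

Let the $\zeta_k$ be independent, equal to $n_k$ with probability $1/n_k$ and to $0$ otherwise. They have mean $1$ and variance $n_k-1$. Define

$$
v_j(x)=\sum_{k\in V_j'}(\zeta_k-1)\log\frac{f_k(x_k)}{f_k(0)},
$$

$$
\widetilde f_j(x)=f_{V_j}(x)e^{v_j(x)}=f_{V_j\setminus V_j'}(x)\prod_{k\in V_j'}f_k(0)^{1-\zeta_k}f_k(x_k)^{\zeta_k}.
$$

A factor with $\zeta_k=0$ does not appear in $\widetilde f_j$. The expected number of factors that appear in $\widetilde f_1,\dots,\widetilde f_n$ is at most $R\Omega+1+R\Omega/\vartheta\le3R\Omega/\vartheta$.

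By John's theorem, the operator norm is within a factor $\sqrt R$ of a Euclidean norm. Independence then gives $\mathbb E\|v_j(x)\|_{\rm op}^2\le R\vartheta\Omega$ for each $x$. By Markov's inequality, we can fix an outcome in which at most $9R\Omega/\vartheta=216R^4\Omega^2\varepsilon^{-2}$ factors appear and

$$
\sum_j\int\|v_j\|_{\rm op}^2\,d\mu\le3R^2\vartheta\Omega. \tag{8}
$$

**Step 4: assembling the chain.** Fix $x$ and $c\in\mathcal U$. Define $c^{(1)}=c$ and $c^{(j+1)}=\Pi_j(\widetilde f_j(x)c^{(j)})$. Then $c^{(j)}\in Z_j$ for $j\le n$. Moreover $\mathbf 1^\top c^{(n+1)}=\Psi(x)c$, where $\Psi$ is a chain of the required length.

Put $\delta_j=(1+|\tau_j(x)|)\,e^{\|v_j(x)\|_{\rm op}}-1$. Apply (7) to $e^{v_j}c^{(j)}$, and (4) to $(e^{v_j}-\mathbf 1)c^{(j)}$. This gives

$$
\|c^{(j+1)}-f_{V_j}(x)c^{(j)}\|_{W_{j+1}}\le\delta_j\|c^{(j)}\|_{W_j}.
$$

Since $\|c\|_{W_1}\le1$, induction yields $\|c^{(j)}\|_{W_j}\le\prod_{i<j}(1+\delta_i)$.

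Let $y_j=\mathbf 1^\top(f_{W_j}(x)c^{(j)})$. Then $y_1=F_c(x)$. Also $y_{n+1}=\Psi(x)c$, because either $W_{n+1}$ is empty or $c^{(n+1)}=0$. The preceding bounds give $|y_{j+1}-y_j|\le\delta_j\prod_{i<j}(1+\delta_i)$. Therefore

$$
|F_c(x)-\Psi(x)c|\le\prod_j(1+\delta_j)-1\le e^{\Delta(x)}-1,\qquad\Delta=\sum_j\big(|\tau_j|+\|v_j\|_{\rm op}\big).
$$

After clipping, the error is at most $\min\{2,e^\Delta-1\}\le2\Delta$, uniformly in $c\in\mathcal U$. The Cauchy–Schwarz inequality, (6) and (8) give

$$
4\int\Delta^2\,d\mu\le8R^2\big(\pi_\mu(a)+e^{-a}\big)+24R^3\vartheta\Omega .
$$

The last term equals $\varepsilon^2$. ∎

*Proof of Theorem 4.1.* Choose a basis among the products in (1), which can only lower $R$. Then $G(p,\cdot)/M(p)=F_{c(p)}$ with $c(p)\in\mathcal U$.

Apply Proposition B.1 to the law of $X$, with accuracy $\varepsilon/3$ and $a=\lceil(H/b)\log(144R^2/\varepsilon^2)\rceil$. Let $J$ be the set of factors of the chain. It has the stated size. The function $\widetilde G(p,x)=M(p)\,\mathrm{clip}(\Psi(x)c(p))$ depends only on these factors, and

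$$
\mathbb E\sup_p\frac{|G-\widetilde G|^2}{M^2}\le\frac{2\varepsilon^2}9\le\frac{\varepsilon^2}4 .
$$

The difference $G_J-\widetilde G$ is a conditional expectation of $G-\widetilde G$. By Jensen's inequality it obeys the same bound. The triangle inequality completes the proof. ∎

## C Proof of Theorem 5.1

**Reduction to one level.** Let $\mathcal F_R$ be the class of sums of at most $R$ products of functions from $\mathcal S$, with the sum bounded by one in absolute value. For independent random signs $\xi_i$, put

$$
\mathrm{Rad}(\mathcal F)=\mathbb E\sup_{F\in\mathcal F}\frac1N\sum_{i\le N}\xi_iF(X^{(i)}).
$$

For each $p$ we have $G(p,\cdot)\in M(p)\mathcal F_R$. The map $t\mapsto\rho_p(y-t)-\rho_p(y)$ is $1$-Lipschitz and vanishes at zero, and $0\in\mathcal F_R$. Move the supremum inside the integral over $p$, and apply symmetrization and contraction to each sign of the deviation. This gives

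$$
\mathbb E\sup_{\mathcal G_R}|\mathcal E_N-\mathcal E|\le4\bar M\,\mathrm{Rad}(\mathcal F_R).
$$

The same holds for $\mathcal G_R^+$ and the class $\mathcal F_R^+$ with nonnegative univariate functions. These scalar classes lie in a finite-dimensional space of continuous functions, so their suprema are measurable.

Since $\mathrm{Rad}(\mathcal F_R)\le1$, the theorem is trivial unless $R\le\nu$ and $H\le\nu$. Assume both.

**The empirical measure.** Let $\mu_N$ be the empirical measure of the factors, and take $a=\lceil(H/b)\log\nu\rceil$. The quantity $N\pi_{\mu_N}(a)$ is a maximum of at most $(KH)^a$ binomial variables. By (D), each has success probability at most $1/\nu$, so the expectation of its exponential is at most $e^{2N/\nu}$. Hence

$$
\mathbb E\pi_{\mu_N}(a)\le\frac{a\log(KH)}N+\frac2\nu\le\frac{a\log\nu+2}{\nu}.
$$

Put $\varepsilon_0^2=8R^2(\pi_{\mu_N}(a)+1/\nu)$. Then $\varepsilon_0\ge\nu^{-1/2}$ and $\mathbb E\varepsilon_0\le CR\sqrt{a\log\nu/\nu}$.

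**Covering numbers.** Fix the sample and $\varepsilon\in[\varepsilon_0,1]$. By Proposition B.1, each $F\in\mathcal F_R$ is within $\sqrt2\,\varepsilon$ in $L^2(\mu_N)$ of a function $\mathrm{clip}(\Psi c)$. The chain has length at most

$$
m=\min\{K,\lceil CR^{11}a^2\varepsilon^{-2}\rceil\}.
$$

Chains of smaller rank are padded with zeros.

There are at most $(K^2+1)^m$ choices of the length, the factors and the exponents. For each choice, $\Psi(X^{(i)})c$ is a polynomial of degree at most $4K^2$ in at most $4mR^2L$ real parameters. These parameters are $c$, the matrix entries, and the coordinates of the univariate functions in a basis of $\mathcal S$.

By Warren's theorem, $s$ polynomials of degree at most $D$ in $P$ variables take at most $(8eDs)^P$ sign vectors in $\{-1,0,1\}^s$ (Warren, 1968; Goldberg and Jerrum, 1995). Apply this to $\Psi(X^{(i)})c-l/N$ for $i\le N$ and integers $|l|\le N$. Parameters with the same sign vector give clipped values within $1/N\le\varepsilon$ of each other at every sample point.

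The covering numbers of $\mathcal F_R$ in $L^2(\mu_N)$ therefore satisfy

$$
\log\mathcal N(3\varepsilon)\le CmR^2L\log(eKN)\le\frac{CR^{13}La^2}{\varepsilon^2}\cdot\frac{N\log\nu}{\nu}.
$$

**Chaining.** For any $\alpha\in(0,1]$, Dudley's inequality bounds the conditional Rademacher average by

$$
4\alpha+\frac{12}{\sqrt N}\int_\alpha^1\sqrt{\log\mathcal N(t)}\,dt .
$$

Take $\alpha=\min\{1,3\varepsilon_0\}$ and average over the sample. We obtain

$$
\mathrm{Rad}(\mathcal F_R)\le C\,\mathbb E\varepsilon_0+CR^{13/2}\sqrt L\,a\,\frac{\log^{3/2}\nu}{\sqrt\nu}.
$$

The theorem follows from $a\le C(\Lambda/b)\log\nu$. ∎

## D Proof of Theorem 5.2

Put $\ell=\log(eKN)$ and $\delta^2=L\ell/(bN)$. By the reduction in Appendix C, it suffices to show that

$$
\mathrm{Rad}(\mathcal F_R^+)\le C_d\,\delta\sqrt{R\log(eR)} .
$$

We may assume that $\delta\sqrt{R\log(eR)}\le1$. Let $P$ and $P_N$ denote the law of $(X,\xi)$ and its empirical measure.

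**Products as averages of indicators.** Let $F=\prod_k(1-h_k(x_k))$, where the $h_k$ are splines with values in $[0,1]$. Put $\lambda(F)=\sum_k\int_0^1h_k$. For independent uniform $s_k\in[0,1]$, let

$$
S=\{x:h_k(x_k)\le s_k\text{ for all }k\}.
$$

Then $F=\mathbb E_s\mathbf 1_S$. By (D) and the inequality $e^{-y}\le1-y/2$ on $[0,1]$,

$$
PF\le\prod_k\mathbb E_s\,e^{-b|\{h_k>s_k\}|}\le e^{-b\lambda(F)/2}.
$$

The set $S$ is the cube with $n(S)$ slabs $\{x_k\in I\}$ removed, one for each component interval $I$ of each set $\{h_k>s_k\}$. A component either contains $0$ or begins at a solution of $h_k=s_k$. By the one-dimensional area formula,

$$
\mathbb E_s\,n(S)\le\sum_k\Big(h_k(0)+\int_0^1|h_k'|\Big)\le C_dL\,\lambda(F).
$$

The last step uses $h_k\ge0$ and the equivalence of norms on polynomials of degree $d$, applied on each knot interval.

**Uniform deviation.** We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). Suppose that a class of sets has at most $\mathsf S$ traces on any $2N$ points. Then, with probability at least $1-\eta$, every set $A$ in the class satisfies

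$$
|P_NA-PA|\le C\big(\sqrt{u\,PA}+u\big),\qquad u=\frac{\log(8\mathsf S/\eta)}N .
$$

The sets $S\times\{\xi=\pm1\}$ with $n$ slabs removed have $\mathsf S\le2(K(2N+1)^2)^n$. Take $\eta=2^{-n-1}/N$ and a union bound over $n\ge0$. With probability at least $1-1/N$, the inequality holds for all $n$, with $u\le C(n+1)\ell/N$.

Work on this event. Average over $s$ using the Cauchy–Schwarz inequality, and then add and subtract the two values of $\xi$. For every product $F$ as above,

$$
|P_N(\xi F)|+|P_NF-PF|\le C_d\Big(\delta\sqrt{(1+b\lambda(F))\,PF}+\delta^2(1+b\lambda(F))\Big).
$$

Let $\varphi(t)=t\log(e/t)$ and $\lambda^*=(4/b)\log(1/\delta)$. We claim that

$$
|P_N(\xi F)|\le C_d\Big(\delta\sqrt{\varphi(PF)}+\delta^2\log(e/\delta)\Big).
$$

If $\lambda(F)\le\lambda^*$, this follows from $b\lambda(F)\le2\log(1/PF)$.

Otherwise, some initial subproduct $F'$ has $\lambda^*\le\lambda(F')\le\lambda^*+1$. Then $0\le F\le F'$ and $PF'\le\delta^2$. The deviation bound for $F'$ gives $|P_N(\xi F)|\le P_NF'\le C_d\delta^2\log(e/\delta)$. This proves the claim.

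**Summing the terms.** In a member of $\mathcal F_R^+$, each term lies between zero and one. After rescaling its univariate functions, it is a product $F_r$ of the form above. Moreover $\sum_rPF_r\le1$. Since $\varphi$ is concave and increasing on $[0,1]$,

$$
\sum_r\sqrt{\varphi(PF_r)}\le\sqrt{R\log(eR)} .
$$

Also, $\delta\le(R\log(eR))^{-1/2}$ implies $R\delta^2\log(e/\delta)\le\delta\sqrt{R\log(eR)}$. The exceptional event contributes at most $1/N\le\delta$. ∎

## E Proof of Theorem 5.3

Let $\Phi_G(y\mid x)$ be the distribution function corresponding to a noncrossing $G$. If $G$ is the true quantile function, the distribution function form of the CRPS gives

$$
2\big(\mathcal E(\widehat G)-\mathcal E(G)\big)=\mathbb E_X\int\big(\Phi_{\widehat G}(y\mid X)-\Phi_G(y\mid X)\big)^2dy .
$$

The right side is a squared Hilbert distance. For exponential laws with means $s,s'\in(0,1]$, the integral equals

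$$
\frac{(s-s')^2}{2(s+s')}\ge\frac{(s-s')^2}4. \tag{9}
$$

Their Kullback–Leibler divergence is $s/s'-1-\log(s/s')$.

**Construction.** Put $n=L-d$ and $R'=\lceil R/(d+1)\rceil$. Taking every $(d+1)$th B-spline gives $\lceil L/(d+1)\rceil\ge R'$ functions whose supports have disjoint interiors. Each has squared integral at least $c_d/L$. Divide them evenly into $R'$ groups with sums $\phi_1,\dots,\phi_{R'}$. Then $\sum_r\phi_r\le1$ and $\int\phi_r^2\ge c_d/R'$.

The first B-spline is $B_1(t)=(1-nt)_+^d$. It satisfies $\int B_1\le1/(2n)$, $\int B_1^2\le1/n$ and $\mathrm{Var}\,B_1\ge c_d/n$. Set

$$
\alpha=\frac18\min\Big\{1,\sqrt{\frac{R'n\log K}N}\Big\},\qquad m=\lfloor n/\alpha\rfloor,\qquad f=1-\alpha B_1 .
$$

Then $(\int f)^m\ge1/2$. The integer $m'=R'm$ satisfies $8\le m'\le8(N+RL)$.

By the assumption on $K$, the factors $2,\dots,K$ contain $m'$ disjoint groups of a common size $Q\ge\sqrt K$. Arrange the groups in $R'$ rows of length $m$. A word $\theta$ selects one factor from each group. Let $S_r(\theta)$ be the set of factors selected in row $r$.

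Greedy selection gives a set $\Theta$ of words with pairwise Hamming distance at least $m'/2$ and

$$
|\Theta|\ge\frac{Q^{m'}}{2^{m'}Q^{m'/2}}\ge K^{m'/8}.
$$

For $\theta\in\Theta$, let $Y=F_\theta(X)Z$, where $Z$ is standard exponential and independent of $X$, and

$$
F_\theta(x)=\sum_{r\le R'}\phi_r(x_1)\prod_{k\in S_r(\theta)}f(x_k).
$$

The conditional quantile function $-\log(1-p)\,F_\theta(x)$ belongs to $\mathcal G_R^+$.

**Separation.** Put $v=\mathrm{Var}f/(\int f)^2\ge c_d\alpha^2/n$. Suppose that two words differ in $j$ places of row $r$. The mean squared difference of their products in that row is

$$
2\Big(\int f\Big)^{2m}\big[(1+v)^m-(1+v)^{m-j}\big]\ge\frac{jv}2 .
$$

The $\phi_r$ have disjoint supports up to endpoints. Hence, for distinct $\theta,\theta'\in\Theta$,

$$
\mathbb E(F_\theta-F_{\theta'})^2\ge\frac{c_d\,m'v}{R'}\ge\frac{c_d\,m\alpha^2}{n}\ge c_d\alpha .
$$

By (9), the squared Hilbert distances between the conditional distribution functions are at least $c_d\alpha$.

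**Information.** Take as reference the law of $(X,Y)$ with $Y=(\int f)^m\sum_r\phi_r(X_1)\,Z$. Where all $\phi_r$ vanish, $Y=0$ under every law. Where $\phi_r(X_1)>0$, the ratio of the conditional means is $\prod_{k\in S_r(\theta)}f(X_k)/(\int f)^m$. This ratio has expectation one and is independent of $X_1$.

The Kullback–Leibler divergence from the reference law, for one observation, is therefore at most

$$
m\Big(\log\int f-\int\log f\Big)\le m\alpha^2\int B_1^2\le\frac{m\alpha^2}n .
$$

Here we used $-t-t^2\le\log(1-t)\le-t$ on $[0,1/2]$. For $\theta$ uniform on $\Theta$, the mutual information between $\theta$ and the sample is thus at most $Nm\alpha^2/n\le(m'/64)\log K$.

By Fano's inequality, every rule for identifying $\theta$ errs with probability at least

$$
1-\frac{(m'/64)\log K+\log2}{(m'/8)\log K}\ge\frac12 .
$$

Apply this to the word nearest to $\widehat G$ in the Hilbert distance. Whenever that word is wrong, $\widehat G$ is at least half the separation away from the truth. The average excess risk over $\Theta$ is therefore at least $c_d\alpha$. Since $R'n\ge RL/(d+1)^2$, the theorem follows. ∎
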